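\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\Be}{\text{Beta}}
\newcommand{\Ga}{\text{Gamma}}

\title{A short proof of the cluster asymptotics for species sampling
priors with latent Beta reinforcements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The growth of the number of clusters is a basic feature of a species
sampling prior. For the non-exchangeable Beta-GOS process, Airoldi, Costa,
Bassetti, Leisen and Guindani showed that, depending on the parameters,
this number either has a Gamma limit on the logarithmic scale or stays
finite. For constant parameters they also found the law of the finite limit.
We give a short, elementary proof of their entire result. In the
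logarithmic regime, we write the process as an urn with a Gamma initial
mass and exponential reinforcements. The limit is then the initial mass,
by the law of large numbers. For constant parameters, the limit law follows
from a one-step recursion. As a by-product, the Gamma limit is seen to hold
almost surely and in every $L^p$, $p<\infty$.
\end{abstract}

\noindent AMS CLASSIFICATION: Primary 60F05; secondary 60G57, 62C10

\section{Introduction}

Bayesian nonparametric models are often specified through a rule for
predicting the next observation, which either repeats an earlier value or
brings a new one. The ties divide the first $n$ observations into $K_n$
clusters, and the behavior of $K_n$ guides the choice of the prior. Under the
urn scheme of \citet{BM73} for the Dirichlet process (DP) with mass $\theta$,
a new value follows the $n$-th observation with probability
$\theta/(\theta+n)$. The increments of $K_n$ are independent, and
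$K_n/\log n\to\theta$ almost surely \citep{KH73}.

Several authors have let the predictive weights depend on latent variables,
at the cost of exchangeability. \citet{BCL10} introduce the Generalized
Ottawa Sequences (GOS), which include urns with a fixed initial mass and
random reinforcements. They prove a strong law for $K_n$, taking the
convergence of the normalized sums of the probabilities of a new value as a
hypothesis. \citet{ACBLG14} study the Beta-GOS, whose weights are products of
independent Beta variables. Their main theoretical result, their
Proposition~1, gives a Gamma limit for $K_n/\log n$ in one regime and a
finite limit for $K_n$ in two others.

The original proof, which is the only one we know of, uses the method of
moments. The moments of $K_n$ are expanded, by means of Stirling numbers,
into multiple sums of Beta moments. For the Gamma limit, these are
transformed into nested harmonic sums, which are estimated by induction on
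their depth. For constant parameters, the multiple sums are evaluated and
the Stirling expansion is resummed.

In this paper, we prove the same result with none of these steps. The main
observation is that, in the logarithmic regime, the probabilities of a new
value can be realized, simultaneously for all $n$, as
\begin{equation}\label{eq:key}
r_n=\frac{\gamma}{\gamma+\varepsilon_1+\dots+\varepsilon_n},
\end{equation}
where $\gamma$ is $\Ga(\theta,1)$, the $\varepsilon_j$ are standard
exponentials, and all are independent. Thus $r_n\sim\gamma/n$, and one may
argue as for the DP with $\gamma$ in place of $\theta$. For constant
parameters, it is enough to condition on the first Beta variable.

In Section~\ref{sec:process}, we recall the process. In
Section~\ref{sec:clusters}, we state the result, describe the argument and
give the sources of its ingredients. Section~\ref{sec:last} contains some
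closing remarks. Complete proofs are in the Appendix; they rely on no
earlier result about species sampling sequences.

\section{The Beta-GOS process and its new values.}
\label{sec:process}

Let $G_0$ be a non-atomic probability measure on a Polish space, and let
$W=(W_n)_{n\geq1}$ be independent, with $W_n\sim\Be(\alpha_n,\beta_n)$. Set
\[
r_n=W_1\cdots W_n,\qquad p_{n,j}=(1-W_j)\,W_{j+1}\cdots W_n .
\]
A Beta-GOS is a sequence $(X_n)_{n\geq1}$ with $X_1\sim G_0$ and
\begin{equation}\label{eq:rule}
P\{X_{n+1}\in\cdot\mid X_1,\dots,X_n,W\}
=\sum_{j=1}^n p_{n,j}\,\delta_{X_j}(\cdot)+r_n\,G_0(\cdot).
\end{equation}
\citet{ACBLG14} condition on $W_1,\dots,W_n$ only, and require, as for every
GOS, that $X_{n+1}$ be conditionally independent of the later $W_j$'s. This
is the same as \eqref{eq:rule}.

Let $K_n$ be the number of distinct values among $X_1,\dots,X_n$, and put
$I_j=K_{j+1}-K_j$. Since $G_0$ has no atoms, \eqref{eq:rule} gives
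$P\{I_j=1\mid X_1,\dots,X_j,W\}=r_j$. This depends on $W$ alone, while
$I_1,\dots,I_{j-1}$ are functions of $X_1,\dots,X_j$. Hence
\begin{equation}\label{eq:bern}
K_n=1+\sum_{j=1}^{n-1}I_j,\qquad
\text{where, given $W$, the $I_j$ are independent Bernoulli$(r_j)$.}
\end{equation}
The original proof also starts from \eqref{eq:bern}. It is the only property
of the process that we need.

\section{Clustering behavior and a random mass parameter.}
\label{sec:clusters}

Write $(x)^{(j)}=x(x+1)\cdots(x+j-1)$, and let empty products equal one. The
result to be proved is the following.

\begin{proposition}[\citealp{ACBLG14}]\label{prop:main}
Consider a Beta-GOS with non-atomic $G_0$.
\begin{itemize}
\item[(a)] Let $\alpha_n=n+\theta-1$ and $\beta_n=1$, with $\theta>0$. Then
the law of $K_n/\log n$ converges weakly to $\Ga(\theta,1)$.
\item[(b)] Let either $\alpha_n=n+\theta-1$ and $\beta_n=\beta$, with
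$\theta>0$ and $\beta>1$, or $\alpha_n=a$ and $\beta_n=b$, with $a,b>0$. Then
$K_\infty=\lim_n K_n$ is almost surely finite. In the second case, for every
integer $m\geq1$ and every real $t$,
\begin{align}
E[(K_\infty-1)\cdots(K_\infty-m)]
&=m!\prod_{j=1}^m\frac{(a)^{(j)}}{(a+b)^{(j)}-(a)^{(j)}},\label{eq:fact}\\
E[e^{-tK_\infty}]
&=e^{-t}\sum_{m\geq0}(e^{-t}-1)^m
\prod_{j=1}^m\frac{(a)^{(j)}}{(a+b)^{(j)}-(a)^{(j)}}.\label{eq:lap}
\end{align}
\end{itemize}
\end{proposition}

The proof is given in Appendices~\ref{app:a} and~\ref{app:b}. In case (a), the
parameters satisfy $\alpha_{n+1}=\alpha_n+\beta_n$, and this allows us to
take $W_n=S_{n-1}/S_n$, where $S_n=\gamma+\varepsilon_1+\dots+\varepsilon_n$.
The products defining the weights then telescope, and the right-hand side of
\eqref{eq:rule} becomes
\begin{equation}\label{eq:urn}
\frac{\gamma\,G_0+\varepsilon_1\delta_{X_1}+\dots+\varepsilon_n\delta_{X_n}}
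{\gamma+\varepsilon_1+\dots+\varepsilon_n}.
\end{equation}
This is the Blackwell--MacQueen rule with the masses $\theta,1,1,\dots$
replaced by independent Gamma variables having those means. The randomness
of the reinforcements averages out, whereas that of the initial mass
remains. This explains both why the limit in (a) is random and why it is
Gamma.

The ingredients have clear precedents. The independence of the ratios
$S_{n-1}/S_n$ belongs to the classical Beta--Gamma algebra
\citep[see][]{Lukacs55}; \citet[Lemma~5.1]{PY21} make a similar use of that
algebra in another context. For urns with a fixed initial mass,
\citet[Example~4.5]{BCL10} apply the law of large numbers to $r_n$, and
their Theorem~5.2 compares $K_n$ with $\sum_{j<n}r_j$.
\citet[Example~3.8]{FPS18} note that rules like \eqref{eq:rule} can always be
written as urns with unit initial mass. In case (a), that normalization
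gives the dependent reinforcements $\varepsilon_j/\gamma$. What we add is
that a Gamma initial mass makes the reinforcements of this Beta-GOS
independent and identically distributed, so that the limit can be read off.

In case (b), finiteness follows from $\sum_nE[r_n]<\infty$, as in the original
proof. For constant parameters, the binomial moments
$c_m=E\binom{K_\infty-1}{m}$ turn out to satisfy
\[
c_m=E[W_1^m]\,(c_m+c_{m-1}),
\]
which yields both \eqref{eq:fact} and \eqref{eq:lap}. We obtain this by
conditioning on $W_1$, the standard device for the moments of series such as
$\sum_nW_1\cdots W_n$ \citep{Vervaat79}. Similar equations for generating
functions arise for Markov chains with binomial catastrophes \citep{GH21}.

\section{Concluding remarks.}
\label{sec:last}

Nothing is lost by avoiding the method of moments. A few more lines show
that $K_n/\log n$ converges to the initial mass in \eqref{eq:urn} almost
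surely and with all its moments; see Proposition~\ref{prop:strong} in the
Appendix. In part (b) with constant parameters, the Beta law serves only to
evaluate $\mu_j=E[W_1^j]$. The same proof gives
$c_m=\prod_{j=1}^m\mu_j/(1-\mu_j)$ for any independent and identically
distributed $W_n$ in $(0,1)$. It also shows that the series in
\eqref{eq:lap} converges absolutely for all real $t$.

\appendix
\section{Appendix: Proofs and a further result}

\subsection{Proof of Proposition \ref{prop:main}(a)}
\label{app:a}

Let $\gamma\sim\Ga(\theta,1)$ and standard exponentials
$\varepsilon_1,\varepsilon_2,\dots$ be independent. Put $S_0=\gamma$ and
$S_n=S_{n-1}+\varepsilon_n$. We first verify a classical fact.

\begin{lemma}\label{lem:ratios}
The ratios $S_{j-1}/S_j$, $j\geq1$, are independent, with laws
$\Be(j+\theta-1,1)$.
\end{lemma}

\begin{proof}
The density of $(S_0,\dots,S_n)$ is proportional to $s_0^{\theta-1}e^{-s_n}$
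on $0<s_0<\dots<s_n$. Pass to the variables $w_j=s_{j-1}/s_j\in(0,1)$,
$1\leq j\leq n$, and $s=s_n>0$. The inverse map $s_j=s\,w_{j+1}\cdots w_n$
has a triangular Jacobian matrix, with determinant
$s_1\cdots s_n=s^n\prod_{j=1}^nw_j^{j-1}$. The new density is therefore
proportional to $s^{n+\theta-1}e^{-s}\prod_{j=1}^nw_j^{j+\theta-2}$, which
has the required product form.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}(a)]
By \eqref{eq:bern}, the law of $W$ determines that of $K_n$. So, by
Lemma~\ref{lem:ratios}, we may take $W_j=S_{j-1}/S_j$. Then $r_j=\gamma/S_j$,
and the strong law of large numbers gives $jr_j\to\gamma$ almost surely. Put
$R_n=E[K_n\mid W]=1+\sum_{j=1}^{n-1}r_j$. Since
$\sum_{j=1}^{n-1}1/j\sim\log n$,
\begin{equation}\label{eq:mean}
R_n/\log n\to\gamma\qquad\text{almost surely.}
\end{equation}
Moreover, $E[r_j]=\prod_{i=1}^j\frac{i+\theta-1}{i+\theta}
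=\frac{\theta}{j+\theta}$, so that, by \eqref{eq:bern},
\begin{equation}\label{eq:var}
E[(K_n-R_n)^2]=\sum_{j=1}^{n-1}E[r_j(1-r_j)]
\leq\sum_{j=1}^{n-1}\frac{\theta}{j+\theta}=O(\log n).
\end{equation}
Thus $(K_n-R_n)/\log n\to0$ in $L^2$. With \eqref{eq:mean}, this gives
$K_n/\log n\to\gamma$ in probability, and hence in distribution.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}(b)}
\label{app:b}

The sequence $K_n$ is non-decreasing, and by \eqref{eq:bern} its limit has
mean $1+\sum_{n\geq1}E[r_n]$. In the first case, $1-x\leq e^{-x}$ gives
\[
E[r_n]=\prod_{j=1}^n\Big(1-\frac{\beta}{j+\theta+\beta-1}\Big)=O(n^{-\beta}),
\]
and in the second $E[r_n]=(a/(a+b))^n$. Both are summable, so
$K_\infty<\infty$ almost surely.

Now let $\alpha_n=a$ and $\beta_n=b$, and put
$\mu_m=E[W_1^m]=(a)^{(m)}/(a+b)^{(m)}$. As $0<W_1<1$, we have $0<\mu_m<1$ for
$m\geq1$, and $\mu_m\to0$. Set $c_{n,m}=E\binom{K_n-1}{m}$. By the binomial
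theorem and \eqref{eq:bern},
\[
F_n(z):=\sum_{m\geq0}c_{n,m}z^m=E[(1+z)^{K_n-1}]
=E\prod_{j=1}^{n-1}(1+zW_1\cdots W_j).
\]
The sequence $(W_2,W_3,\dots)$ is a copy of $W$ independent of $W_1$. Hence
$F_{n+1}(z)=E[(1+zW_1)F_n(zW_1)]$, and comparing coefficients in these
polynomials gives
\begin{equation}\label{eq:rec}
c_{n+1,m}=\mu_m(c_{n,m}+c_{n,m-1}),\qquad m\geq1 .
\end{equation}
By monotone convergence, $c_{n,m}\uparrow c_m=E\binom{K_\infty-1}{m}$ as
$n\to\infty$. Since $c_{n,m}\leq c_{n+1,m}$, \eqref{eq:rec} implies
$(1-\mu_m)c_{n,m}\leq\mu_mc_{m-1}$, so every $c_m$ is finite, by induction
from $c_0=1$. Letting $n\to\infty$ in \eqref{eq:rec}, we obtain
\[
\frac{c_m}{c_{m-1}}=\frac{\mu_m}{1-\mu_m}
=\frac{(a)^{(m)}}{(a+b)^{(m)}-(a)^{(m)}},
\]
which proves \eqref{eq:fact}. This ratio tends to zero, so
$\sum_mc_m|z|^m<\infty$ for every $z$. By Fubini's theorem,
$E[(1+z)^{K_\infty-1}]=\sum_{m\geq0}c_mz^m$. Taking $z=e^{-t}-1$ and
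multiplying by $e^{-t}$ gives \eqref{eq:lap}. \qed

\subsection{Almost sure convergence and convergence of moments}

The next result is not needed for Proposition~\ref{prop:main}. It strengthens
part (a) and recovers the moment asymptotics of \citet{ACBLG14}.

\begin{proposition}\label{prop:strong}
In the setting of Proposition~\ref{prop:main}(a), the limit
$\gamma=\lim_nnr_n$ exists almost surely and is $\Ga(\theta,1)$. Moreover,
$K_n/\log n\to\gamma$ almost surely and in $L^p$ for $1\leq p<\infty$. In
particular, $E[K_n^m]\sim(\theta)^{(m)}\log^mn$ for every integer $m\geq1$.
\end{proposition}

\begin{proof}
The claims concern only the joint law of $W$ and $(K_n)_{n\geq1}$, so we keep
the realization of Appendix~\ref{app:a}, where the first claim was proved.
Let $n_k=2^{k^2}$. By \eqref{eq:var}, the series
$\sum_{k\geq1}(K_{n_k}-R_{n_k})^2/\log^2n_k$ has finite mean, so its terms
tend to zero almost surely. By \eqref{eq:mean}, $K_{n_k}/\log n_k\to\gamma$
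almost surely. This extends to the whole sequence, because $K_n$ is
non-decreasing and $\log n_{k+1}/\log n_k\to1$.

For convergence in $L^p$, it now suffices to show that
$E[K_n^m]=O(\log^mn)$ for every integer $m\geq1$. We have
\[
E[r_j^m]=\prod_{i=1}^j\frac{i+\theta-1}{i+\theta-1+m}
=\frac{(\theta)^{(m)}}{(\theta+j)^{(m)}}\leq\frac{(\theta)^{(m)}}{j^m},
\]
so $E[R_n^m]=O(\log^mn)$ by Minkowski's inequality. The product
$(K_n-1)\cdots(K_n-m)$ is the sum of $I_{j_1}\cdots I_{j_m}$ over ordered
$m$-tuples of distinct indices less than $n$. By \eqref{eq:bern}, its mean is
at most $E[R_n^m]$. Finally, $x^m\leq(2m)^m+2^m(x-1)\cdots(x-m)$ for every
integer $x\geq1$, as one sees by treating $x\leq2m$ and $x>2m$ separately.
Taking $x=K_n$ gives the required bound.
\end{proof}

\end{document}
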